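\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\begin{document}

\begin{center}\Large\bf Network synchronizability and induced cycles:\\
a proof by one three-term identity
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace*{0.5\baselineskip}

{\bf Abstract.}\,\, Duan, Liu and Chen bounded the Laplacian eigenratio of
a network when, in both its graph and the complementary graph, the nodes
of maximum degree contain an induced cycle. In this paper, their theorem
is derived directly from one identity for three consecutive terms of a
cosine sequence. The proof treats the four parity cases together, and it
uses nothing from spectral graph theory except the Rayleigh principle. The
same calculation applies to induced cycles with arbitrary node degrees and
to induced chains of maximum-degree nodes.

\section{Introduction}

Whether a network of coupled oscillators can synchronize depends on how
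its nodes are connected. The master stability function \cite{pec98}
reduces this dependence to the spectrum of one matrix, which has led to
many attempts to estimate that spectrum from the structure of the graph
\cite{atay06, chen08, wu05}.

The usual model has $N$ identical nodes obeying
\begin{equation}\label{net}
\dot{x}_i=f(x_i)-c\sum_{j=1}^N L_{ij}H(x_j),\qquad i=1,\dots,N,
\end{equation}
where $f$ gives the node dynamics, $H$ is the inner linking function,
$c>0$ is the coupling strength, and $L$ is the Laplacian matrix of a graph
$G$. Write the eigenvalues of $L$ as
$$0=\lambda_1\leq\lambda_2\leq\cdots\leq\lambda_N=\lambda_{max}.$$
When the synchronized region is a bounded interval, the synchronizability
of (\ref{net}) is measured by the eigenratio
$r(G)=\lambda_2/\lambda_{max}$, with larger values being better
\cite{bar02}.

In terms of the smallest and largest degrees, a connected noncomplete
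graph satisfies $r(G)\leq d_{min}/d_{max}$ (see \cite{wu05}). Duan, Liu
and Chen \cite[Theorem 1]{duan08} sharpened this bound when the
maximum-degree nodes of $G$, and also those of its complementary graph,
contain an induced cycle. Their proof quotes the Laplacian spectrum of a
cycle and converts it into an adjacency eigenvalue. It then passes to $G$
by a submatrix argument and the monotonicity of eigenvalues under edge
addition, and reaches $\lambda_2$ through the relation between the spectra
of complementary graphs. The estimate of $\lambda_{max}$ for even cycles is
proved in the same way in \cite[Lemma 6]{duan07}, and the subgraph approach
is reviewed in \cite{chen08}.

This paper gives a shorter route to the whole theorem. The observation is
that the trigonometric constant in \cite{duan08} is the factor by which a
cosine sequence is multiplied when three consecutive terms are added. On
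an induced cycle, these three terms belong to a node and its neighbors. On
the complement of a cycle, they belong to a node and its non-neighbors.
Both ends of the spectrum can therefore be estimated from the same
identity. The tools are classical: the variational treatment of
$\lambda_2$ is due to Fiedler \cite{fie73}, the cosine sequence is a
standard eigenvector of the cycle \cite{bro12}, and the extension of
vectors by zero and their behavior under complementation are discussed by
Merris \cite{mer98}. The contribution here is to arrange them so that the
intermediate spectral results are no longer needed.

Section 2 fixes the notation. Section 3 proves the theorem and shows that
the cycle lengths in it must be those of induced cycles. Section 4 gives
two extensions, and Section 5 concludes the paper.

All graphs below are finite, simple and undirected. They need not be
connected. Results of \cite{duan08} are numbered as in its arXiv version.

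\section{Preliminaries}

Let $G^c$ be the complementary graph of $G$. Let $d(v)$ be the degree of a
node $v$ in $G$, and write $w\sim v$ for adjacency in $G$. Vectors are
regarded as real functions on the nodes, so that
\begin{equation}\label{lap}
(Lu)(v)=d(v)u(v)-\sum_{w\sim v}u(w).
\end{equation}
The matrix $L$ is symmetric and positive semidefinite, and it annihilates
the constant vectors. A cycle or chain (path) in a graph is called
{\it induced} if the graph has no further edges among its nodes.

\medskip
{\bf Lemma 1} (Rayleigh principle)\,\, Every vector $u$ satisfies
$u^TLu\leq\lambda_{max}\,u^Tu$. If the entries of $u$ sum to zero, then
also $u^TLu\geq\lambda_2\,u^Tu$.

{\bf Proof}\,\, Expand $u$ in an orthonormal eigenbasis of $L$ whose first
member is constant. If the entries of $u$ sum to zero, its first
coefficient vanishes. \hfill $\Box$

\medskip
For $n\geq3$, put
$$\theta_n=\frac{2\pi\lfloor n/2\rfloor}{n},\qquad
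s_n=1+2\cos\theta_n\leq 0 .$$
Since $\sin3\varphi/\sin\varphi=1+2\cos2\varphi$, these are the constants
used in \cite{duan08}:
\begin{equation}\label{sn}
s_n=-1\quad(n\mbox{ even}),\qquad
s_n=\frac{\sin\frac{3(n-1)\pi}{2n}}{\sin\frac{(n-1)\pi}{2n}}
\quad(n\mbox{ odd}).
\end{equation}

\section{Graphs with induced cycles}

For a graph $G$, let $G_1$ be the subgraph of $G$ induced by its nodes of
maximum degree. Let ${\cal G}_1$ be the subgraph of $G^c$ induced by the
nodes of maximum degree in $G^c$, that is, by the nodes of degree
$d_{min}(G)$ in $G$.

\medskip
{\bf Theorem 1} (Duan, Liu and Chen \cite{duan08})\,\, For every graph
$G$, the following hold.

(a)\, If $G_1$ has an induced cycle with $n_1$ nodes, then
$$\lambda_{max}(G)\geq d_{max}(G)+1-s_{n_1}.$$

(b)\, If ${\cal G}_1$ has an induced cycle with $n_2$ nodes, then
$$\lambda_2(G)\leq d_{min}(G)+s_{n_2},\qquad
\lambda_{max}(G^c)\geq d_{max}(G^c)+1-s_{n_2}.$$

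(c)\, If both hypotheses hold, then
$$r(G)\leq\frac{d_{min}(G)+s_{n_2}}{d_{max}(G)+1-s_{n_1}}.$$

{\bf Proof}\,\, Let $v_1,\dots,v_n$ be the cycle of (a) or (b), with
indices taken modulo $n$. Set $u(v_j)=\cos j\theta_n$, and set $u=0$ at all
other nodes. This is well defined because $n\theta_n$ is a multiple of
$2\pi$, and $u\neq0$ because $u(v_n)=1$. The addition formula for the
cosine gives
\begin{equation}\label{three}
u(v_{j-1})+u(v_j)+u(v_{j+1})=s_n\,u(v_j).
\end{equation}
Summing over $j$ yields $3\sum u=s_n\sum u$, so $\sum u=0$.

In (a), the neighbors of $v_j$ on the cycle are $v_{j-1}$ and $v_{j+1}$,
whose values add up to $(s_n-1)u(v_j)$. In (b), the nodes of the cycle
adjacent to $v_j$ in $G$ are all except the three in (\ref{three}), so
their values add up to $-s_nu(v_j)$. Hence, by (\ref{lap}),
\begin{equation}\label{local}
(Lu)(v_j)=\begin{cases}
\big(d(v_j)+1-s_n\big)\,u(v_j)&\mbox{in (a)},\\
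\big(d(v_j)+s_n\big)\,u(v_j)&\mbox{in (b)}.
\end{cases}
\end{equation}
As $u$ vanishes off the cycle, $u^TLu/u^Tu$ equals $d_{max}(G)+1-s_n$ in
(a) and $d_{min}(G)+s_n$ in (b). Lemma 1 now gives (a) and the first
inequality of (b). The second inequality of (b) is (a) applied to $G^c$,
and (c) follows by division. \hfill $\Box$

\medskip
{\bf Remark 1}\,\, By (\ref{sn}), statements (i)--(iv) of
\cite[Theorem 1]{duan08} are the cases in which $(n_1,n_2)$ is,
respectively, (even, even), (odd, odd), (even, odd) and (odd, even). For
instance, two even cycles give $r(G)\leq(d_{min}-1)/(d_{max}+2)$. Theorem 1
holds for every induced cycle, including triangles, and so in particular
for the longest induced odd one.

\medskip
{\bf Remark 2}\,\, The hypotheses in \cite{duan08} ask for induced odd
cycles and then refer to the ``longest odd cycle''. This has to mean the
longest induced one, as it does in the proof given there. Example 1 shows
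that the statement is false if chords are allowed.

\medskip
{\bf Example 1}\,\, Form $G$ by attaching one pendant node to each node of
the complete graph $K_5$. Both $G$ and $G^c$ are connected, and both $G_1$
and ${\cal G}_1$ are copies of $K_5$. Their longest odd cycles have five
nodes, while their induced cycles are triangles. With $J$ the $5\times5$
all-ones matrix,
$$L=\begin{pmatrix}6I-J&-I\\-I&I\end{pmatrix}.$$
Since $J$ has eigenvalues $5$ and $0$, the distinct eigenvalues of $L$ are
$0$, $2$ and $(7\pm\sqrt{29})/2$. Thus $\lambda_{max}\approx6.193$ and
$r(G)\approx0.130$. Taking $n_1=n_2=5$ would wrongly give
$\lambda_{max}\geq6.618$ and $r(G)\leq0.058$. The correct choice
$n_1=n_2=3$ gives $\lambda_{max}\geq6$ and $r(G)\leq1/6$.

\medskip
{\bf Example 2}\,\, As observed in \cite{duan08}, the bounds can be
attained. The cycle $C_5$ has $\lambda_2=(5-\sqrt5)/2$ and
$\lambda_{max}=(5+\sqrt5)/2$, which are the bounds for $n_1=n_2=5$. The
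triangular prism $C_6^c$ has $\lambda_2=2$ and $\lambda_{max}=5$, which are
the bounds for $n_1=4$ and $n_2=6$.

\section{Other applications of the identity}

The results of this section are not needed for Theorem 1. They are
obtained by changing the phase or the frequency of the sequence in its
proof.

\subsection{Cycles with arbitrary node degrees}

The degree hypothesis was used only after (\ref{local}), and it can be
replaced by an average.

\medskip
{\bf Theorem 2}\,\, Let $S$ be a set of $n\geq3$ nodes whose degrees in
$G$ have mean $\bar d$. If $S$ induces a cycle in $G$, then
$\lambda_{max}(G)\geq\bar d+1-s_n$. If $S$ induces a cycle in $G^c$, then
$\lambda_2(G)\leq\bar d+s_n$.

{\bf Proof}\,\, Along with $u$, take $y(v_j)=\sin j\theta_n$, extended by
zero. It also satisfies (\ref{three}), so it has sum zero and satisfies
(\ref{local}). Since $u(v_j)^2+y(v_j)^2=1$, one has $u^Tu+y^Ty=n$, and
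$u^TLu+y^TLy$ equals $n(\bar d+1-s_n)$ in the first case and
$n(\bar d+s_n)$ in the second. Apply Lemma 1 to $u$ and to $y$, and add.
\hfill $\Box$

\subsection{Induced chains}

{\bf Theorem 3}\,\, If $G_1$ has an induced chain with $k$ nodes, then
$$\lambda_{max}(G)\geq d_{max}(G)+2\cos\frac{\pi}{k+1}.$$

{\bf Proof}\,\, Let $v_1,\dots,v_k$ be the chain and $\theta=k\pi/(k+1)$.
Set $u(v_j)=\sin j\theta$, extended by zero; then $u(v_1)\neq0$. The values
at the neighbors of $v_j$ add up to $2\cos\theta\,u(v_j)$. This holds at
the two ends as well, because $\sin j\theta=0$ for $j=0$ and $j=k+1$. Hence
$u^TLu/u^Tu=d_{max}(G)-2\cos\theta$, and Lemma 1 applies. \hfill $\Box$

\medskip
{\bf Remark 3}\,\, For such a chain, \cite[Theorem 2]{duan08} gives the
smaller term $2\cos(\pi/k)$. For odd $n$ one has $1-s_n=2\cos(\pi/n)$, so
an induced chain with $n-1$ nodes in $G_1$ is already enough for the bound
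that Theorem 1(a) draws from a cycle with $n$ nodes.

\section{Conclusion}

In this paper, the eigenratio bound of Duan, Liu and Chen for induced
cycles of maximum-degree nodes has been proved, in all four parity cases,
from the identity (\ref{three}) and the Rayleigh principle. The identity
shows that the test vector has sum zero, and it evaluates the Laplacian
both on a cycle and on the complement of a cycle. The same calculation
covers induced cycles with unequal degrees and induced chains of
maximum-degree nodes.

\begin{thebibliography}{99}

\bibitem{atay06} F. M. Atay, T. B\i y\i ko\u{g}lu, J. Jost. Network
synchronization: Spectral versus statistical properties, {\it Physica D},
224: 35--41, 2006.

\bibitem{bar02} M. Barahona, L. M. Pecora. Synchronization in small-world
systems, {\it Phys. Rev. Lett.}, 89: 054101, 2002.

\bibitem{bro12} A. E. Brouwer, W. H. Haemers. {\it Spectra of Graphs},
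Springer, New York, 2012.

\bibitem{chen08} G. Chen, Z. Duan. Network synchronizability analysis: A
graph-theoretic approach, {\it Chaos}, 18: 037102, 2008.

\bibitem{duan08} Z. Duan, C. Liu, G. Chen. Network synchronizability
analysis: the theory of subgraphs and complementary graphs,
{\it Physica D}, 237: 1006--1012, 2008; arXiv:0708.0660.

\bibitem{duan07} Z. Duan, W. Wang, C. Liu, G. Chen. Are networks with more
edges easier to synchronize? arXiv:0711.2442, 2007.

\bibitem{fie73} M. Fiedler. Algebraic connectivity of graphs,
{\it Czechoslovak Math. J.}, 23: 298--305, 1973.

\bibitem{mer98} R. Merris. Laplacian graph eigenvectors, {\it Linear
Algebra Appl.}, 278: 221--236, 1998.

\bibitem{pec98} L. M. Pecora, T. L. Carroll. Master stability functions
for synchronized coupled systems, {\it Phys. Rev. Lett.}, 80: 2109--2112,
1998.

\bibitem{wu05} C. W. Wu. Synchronizability of networks of chaotic systems
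coupled via a graph with a prescribed degree sequence,
{\it Phys. Lett. A}, 346: 281--287, 2005.

\end{thebibliography}

\end{document}
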